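# A Short Proof that Active Model Selection Is Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

In active model selection, a learner spends a fixed budget testing models of unknown accuracy and then keeps one. Madani, Lizotte and Greiner formalized this task as the "coins problem" and showed that it is in PSPACE and NP-hard. We give a short, self-contained proof of their theorem. The hardness part is a reduction from Subset Sum in which the first flip of an optimal strategy gives the answer. Its only estimates are the union bound and $e^x>1+x$. A variant of the construction shows that the problem remains NP-hard with Beta priors, which answers their question about unimodal priors when costs may differ.

## 1 Introduction

A laboratory that can afford only a few experiments must decide how to divide its money among the candidate diagnostic tests. Should it buy one expensive experiment, or a bundle of cheap ones? Madani, Lizotte and Greiner [MLG04a] represent each candidate by a coin of unknown bias and each experiment by a paid flip. They show that choosing the best first flip is NP-hard, by a reduction from Knapsack in which maximizing profit is equivalent to maximizing the chance of finding a coin that always lands heads.

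Such an equivalence is awkward to arrange, because profits add while failure probabilities multiply. It also concerns an entire packing, whereas the coins problem asks for a single action. We avoid both difficulties by posing the laboratory's question literally. One expensive coin, the *rival*, consumes the whole budget, and a bundle of cheaper coins beats it exactly when the bundle's cost equals the budget. The bundles never have to be ranked against one another.

This paper contributes:

**1.** A short proof that the coins problem is in PSPACE and NP-hard. The reduction asks for one first flip, and its correctness does not depend on how ties are broken.

**2.** Two refinements. Hardness holds under the assumptions used for the PSPACE bound and, separately, when all priors are Beta densities.

Section 2 defines the problem and contains the entire proof of the main theorem. Section 3 gives the refinements, Section 4 credits earlier work, and Section 5 notes what is left open.

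## 2 The Coins Problem

An instance consists of a budget $b$ and $n$ coins. Coin $c_i$ has a positive cost per flip and a prior on its head probability $\Theta_i$. The $\Theta_i$ are independent, and flips are independent given them. Numerical data are rational and written in binary. When the flipping ends, the learner keeps a coin of highest posterior mean. We write $\mu_{max}$ for that mean, and $\Theta_{max}=\max_i\Theta_i$.

### 2.1 Strategies

A *strategy* $s$ is a binary tree whose internal nodes name the coins to flip and whose edges are the outcomes. No branch may cost more than $b$. The regret at a leaf is the posterior expectation of $\Theta_{max}$ minus $\mu_{max}$. Averaging over the leaves, the law of total expectation gives

$$Regret(s)=E(\Theta_{max})-Val(s),\qquad\text{where } Val(s)=E(\mu_{max}\mid s).$$

The first term does not depend on $s$. So a strategy is *optimal*, meaning that it has least regret, exactly when it maximizes $Val$.

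### 2.2 The Computational Problem

As in [MLG04a], the *coins problem* is to output the first action of an optimal strategy. The PSPACE bound there assumes a polynomial budget and polynomial-space computation of updates and regrets. We use these assumptions in the following explicit form, and only for the upper bound.

**(A1)** With costs scaled to be at least 1, the budget is bounded by a fixed polynomial in $n$.

**(A2)** The posterior mean of a coin after any affordable numbers of heads and tails can be written out exactly, as a fraction, in polynomial space. (For impossible outcomes, take it to be 0.)

Finitely supported rational priors satisfy (A2), as do Beta priors with integer parameters.

### 2.3 Computational Complexity

**Theorem 1** *The coins problem is NP-hard, even if every prior is supported on $\{0,1\}$. Under (A1) and (A2), it is in PSPACE.*

**Proof of NP-hardness.** Subset Sum asks, given positive integers $a_1,\dots,a_m$ and $b$, whether some of the $a_i$ add up to $b$. It is NP-complete [Kar72, GJ79]. We may assume that $b\ge2$ and that every $a_i\le b$.

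Take $b$ as the budget. Each coin $c_i$ below is *perfect* ($\Theta_i=1$) with probability $p_i$, and otherwise has $\Theta_i=0$.

| Coin | Cost | $p_i$ |
|---|---|---|
| items $c_1,\dots,c_m$ | $a_i$ | $a_i/b^2$ |
| rival $c_0$ | $b$ | $1/(b+1)$ |
| reserve $c_{m+1}$ | $b+1$ | $1/2$ |

The instance is built in polynomial time. Every $p_i$ is at most $1/2$, and the reserve is too expensive to flip.

Let $S$ be the set of coins that a strategy flips along its all-tails branch. Any set of total cost at most $b$ can occur as $S$, and no other set can. The strategy sees a head if and only if some coin of $S$ is perfect, which has probability

$$P=1-\prod_{i\in S}(1-p_i).$$

After a head, $\mu_{max}=1$. If there is no head, then $\mu_{max}=1/2$, attained by the reserve. Thus $Val=(1+P)/2$, and the optimal strategies are those that maximize $P$.

A strategy that starts with the rival exhausts its budget and has $P=1/(b+1)$. Any other strategy can flip only items, and there are two cases.

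- If $\sum_{i\in S}a_i\le b-1$, the union bound gives
$$P\le\frac{b-1}{b^2}<\frac1{b+1}.$$
- If $\sum_{i\in S}a_i=b$, then $1-P\le e^{-\sum_{i\in S}p_i}=e^{-1/b}<1/(1+1/b)$, so
$$P>\frac1{b+1}.$$

Therefore, if some subset sums to $b$, no optimal strategy starts with the rival. If no subset does, every optimal strategy starts with the rival. The first action decides Subset Sum. ∎

**Proof of membership in PSPACE.** For a history $x$ of flips and outcomes, let $\mu_i$ be the current mean of $c_i$, and let $V(x)$ be the best value attainable from $x$. The learner either stops or flips an affordable coin, so

$$V(x)=\max\Big\{\max_i\mu_i,\ \max_{c_i\text{ affordable}}\big[\mu_iV(x,c_i{:}\text{heads})+(1-\mu_i)V(x,c_i{:}\text{tails})\big]\Big\}.$$

Evaluate this recursion depth first, and output an action that attains the maximum at the empty history. By (A1), the depth is at most the polynomially bounded number $k=\lfloor b\rfloor$.

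It remains to bound the lengths of the stored numbers. At most $n(k+1)^2$ posterior means occur, so by (A2) the product $D$ of their denominators has polynomial length. By induction from the leaves, every value at depth $d$ lies in $[0,1]$ and is an integer multiple of $D^{-(k+1-d)}$. Each level of the recursion therefore needs only polynomial space. ∎

**Example 1:** Let $b=5$, so the rival has $P=1/6$. With items 2 and 4, the best affordable set of items has $P=4/25<1/6$, and the learner flips the rival. Adding item 3 makes $\{2,3\}$ available, with $P=119/625>1/6$, and the learner starts with an item instead. ∎

The reduction also shows that computing the minimum regret is NP-hard. The quantity $E(\Theta_{max})=1-\prod_{i=0}^{m+1}(1-p_i)$ is easy to compute, so the minimum regret reveals whether $P$ can exceed $1/(b+1)$.

## 3 Problem Structure and Restricted Instances

Theorem 1 does not depend on this section. Here we ask whether its large budget or its two-point priors are the source of the difficulty.

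### 3.1 Small Budgets

A standard padding puts both halves of Theorem 1 on the same class of instances.

**Proposition 2** *The coins problem is NP-hard even when the priors are supported on $\{0,1\}$, all costs are at least 1, and the budget is less than the number of coins.*

**Proof.** Given a Subset Sum instance with $m\ge1$, put $L=1+b+\sum_i a_i$. Form a new instance with target $mL+b$, whose numbers are $L+a_1,\dots,L+a_m$ and $m$ copies of $L$.

Any $j$ of the new numbers add up to $jL+r$, where $r<L$ is the sum of the $a_i$ involved. This equals the target exactly when $j=m$ and $r=b$. Copies of $L$ can bring any selection of the $L+a_i$ up to size $m$, so the two instances have the same answer.

Apply the reduction of Theorem 1 to the new instance, and then divide the costs and the budget by $L$. There are $2m+2$ coins, every cost is at least 1, and the budget is less than $m+1$. ∎

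### 3.2 Beta Densities

The density $B(\alpha,\beta)$ is proportional to $\theta^{\alpha-1}(1-\theta)^{\beta-1}$, and is unimodal for $\alpha,\beta\ge1$. After $h$ heads in $j$ flips, the posterior mean is $(\alpha+h)/(\alpha+\beta+j)$.

With these priors, flipping a coin again is informative. We therefore reduce from *Unbounded Subset Sum*: given positive integers $a_1,\dots,a_m,b$, are there integers $x_i\ge0$ with $\sum_i x_ia_i=b$? This problem is NP-complete [Lue75]. We make heads so rare that the all-tails branch again determines which strategies are best.

**Theorem 3** *The coins problem is NP-hard even when all priors are Beta densities with positive integer parameters and a common mean.*

**Proof.** Assume again that $2\le b$ and $a_i\le b$, and keep the costs and budget of Theorem 1. Give the rival weight $w_0=2b-1$ and item $i$ weight $w_i=2a_i$. Put

$$A=\prod_{i=0}^m w_i,\qquad M=3A(b+1)^5,\qquad \varepsilon=1/M,\qquad \delta=(b+1)\varepsilon.$$

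Coin $c_i$ has prior $B(\alpha_i,(M-1)\alpha_i)$, where $\alpha_i=A/w_i$ for $0\le i\le m$ and $\alpha_{m+1}=1$. The parameters have polynomial length, and every prior mean is $\varepsilon$.

A branch contains at most $b$ flips. After $h$ heads in $j\le b$ flips, the mean of $c_i$ is $\mu_i=\varepsilon(1+h/\alpha_i)/(1+\varepsilon j/\alpha_i)$. Hence

$$(1-\delta)\,\varepsilon(1+h/\alpha_i)\ \le\ \mu_i\ \le\ \varepsilon(1+h/\alpha_i)\ \le\ \delta. \tag{1}$$

Call $g=\mu_{max}-\varepsilon$ the *gain* at a leaf. The reserve and (1) ensure that $0\le g\le\delta$. Fix a strategy $s$, and let $W(s)$ be the total weight of the flips on its all-tails branch, counting repetitions. We sum the expected gain over three kinds of leaves.

*No head.* By (1), the gain is 0.

*At least two heads.* Given the past, each flip lands heads with probability at most $\delta$. A union bound over pairs of time steps shows that these leaves have total probability at most $b^2\delta^2$. They contribute between 0 and $b^2\delta^3$.

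*Exactly one head.* There is one such leaf for each flip on the all-tails branch, reached by a head on that flip and tails on all others. Suppose the flip is of $c_i$, and let $q$ be the probability of the leaf. By (1), $(1-\delta)^b\varepsilon\le q\le\varepsilon$, so $0\le\varepsilon-q\le b\delta\varepsilon\le\delta^2$. Applying (1) with $h=1$ for $c_i$ and $h=0$ for the other coins gives $0\le\varepsilon/\alpha_i-g\le\delta^2$. Therefore

$$0\le\frac{\varepsilon^2w_i}{A}-qg=(\varepsilon-q)\frac{\varepsilon}{\alpha_i}+q\Big(\frac{\varepsilon}{\alpha_i}-g\Big)\le2\varepsilon\delta^2 .$$

There are at most $b$ such leaves. Together they contribute $\varepsilon^2W(s)/A$, less an amount between 0 and $2b\varepsilon\delta^2\le b^2\delta^3$.

Adding the three contributions,

$$\Big|Val(s)-\varepsilon-\frac{\varepsilon^2}{A}W(s)\Big|\le b^2\delta^3\le\frac{\varepsilon^2}{3A}.$$

Since $W$ is an integer, every optimal strategy maximizes $W$. Starting with the rival gives $W=2b-1$. For any other strategy, $W$ is twice the cost of the all-tails branch. This can equal $2b$ if some $\sum_i x_ia_i$ equals $b$, and is at most $2b-2$ otherwise. So the first action is the rival exactly when the answer is no. ∎

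## 4 Related Work

The problem and the statement of Theorem 1 are due to Madani, Lizotte and Greiner [MLG04a]. So are the use of priors on $\{0,1\}$ and the passage from regret to the probability of finding a perfect coin. Their paper outlines the Knapsack reduction and defers the details to [MLG04b]. We have not seen that companion text, and our comparison rests on the outline. The PSPACE argument is the usual depth-first evaluation of a game against nature [Pap85]. We include it for completeness and claim no novelty for it.

The closest other work concerns the value of information in selection problems. Shperberg and Shimony [SS17] study the choice of a batch of measurements. As we recall it, their hardness proof encodes Knapsack profits as small success probabilities, so that the objective is nearly additive, and uses an alternative of known value as a fallback. Neither idea should be attributed to this paper. Reches, Gal and Kraus [RGK13] prove NP-hardness for a related problem with costly samples.

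Two further ingredients have counterparts elsewhere. Reducing an adaptive search for a common prize to its sequence of failures is a familiar step, used for example in [DKLP26]. Reading a Subset Sum answer from whether a solution uses one designated item also appears in fair division [HMZ26].

What we add is the calibration $p_i=a_i/b^2$ against a rival with $p_0=1/(b+1)$. It replaces a correspondence between two optimization problems by a comparison with one number. It needs no rounding, no error parameter and no reconstruction of a packing from successive actions. We know of no earlier proof of Theorem 3.

## 5 Future Work and Contributions

All of our reductions use unequal costs. The unit-cost case, raised in [MLG04a] and discussed recently by Guha [Guh26], is not settled here. Theorem 3 also uses exponentially large budgets and Beta parameters, so it leaves open the complexity for Beta priors with small parameters.

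**Contributions:** We reproved that the coins problem is in PSPACE and NP-hard, reducing the hardness argument to one three-row construction and two one-line inequalities. We also showed that hardness persists with small budgets and, separately, with unimodal priors.

## References

[DKLP26] S. Dughmi, Y. H. Kalayci, V. Livanos and A. Prasad. Batched Pandora's Box. arXiv:2609.04059, 2026.

[GJ79] M. R. Garey and D. S. Johnson. *Computers and Intractability*. Freeman, 1979.

[Guh26] S. Guha. Budgeted Bayesian bandits for future utilization. arXiv:2610.24156, 2026.

[HMZ26] T. Hu, L. Mei and G. Zhang. Computing EF1 allocations under budget constraints in polynomial time. arXiv:2611.12740, 2026.

[Kar72] R. M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, Plenum, 1972.

[Lue75] G. S. Lueker. Two NP-complete problems in nonnegative integer programming. Report 178, Computer Science Laboratory, Princeton University, 1975.

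[MLG04a] O. Madani, D. J. Lizotte and R. Greiner. Active model selection. In *UAI*, 2004. arXiv:1207.4138.

[MLG04b] O. Madani, D. J. Lizotte and R. Greiner. Companion material to [MLG04a], cited there as [MLG04].

[Pap85] C. H. Papadimitriou. Games against nature. *Journal of Computer and System Sciences*, 31, 1985.

[RGK13] S. Reches, Y. Gal and S. Kraus. Efficiently gathering information in costly domains. *Decision Support Systems*, 55, 2013.

[SS17] S. S. Shperberg and S. E. Shimony. Some properties of batch value of information in the selection problem. *Journal of Artificial Intelligence Research*, 58:777–796, 2017.
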